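# Beyond the worst-case GMRES: exact solution of generic normal systems with order $n^{2/3}$ matrix-vector products

Claude

*Autonomous unpublished manuscript*

**Abstract.** The worst-case GMRES residual norm of an $n\times n$ normal matrix $A$ is determined by the eigenvalues, and it can stay close to one for $n-1$ steps. We ask whether this reflects the linear system or only the method. We assume exact arithmetic and $n$ distinct nonzero eigenvalues, and we count products with $A$ when products with $A^H$ are unavailable. For all spectra outside a proper real algebraic set, we give a randomized algorithm that finds the exact solution, with probability one, from at most $3\lceil n^{1/3}\rceil^2$ products. It does not need to know the eigenvalues. The admissible spectra include some with condition number arbitrarily close to one on which GMRES almost completely stagnates. We also prove that the exponent is optimal: for every spectrum, an adaptive randomized algorithm needs at least $(1/2-o(1))\,n^{2/3}$ products to find the exact solution, even if it knows the eigenvalues. For generic spectra the corresponding orders are $n$ for deterministic algorithms and $n^{1/2}$ when $A^H$ is available. No claim of numerical stability is made.

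*Key words:* GMRES, normal matrices, matrix-vector complexity, transpose-free methods, randomized algorithms

*AMS subject classification:* 65F10, 65Y20, 68Q17, 68W20

## 1 Introduction

For a normal matrix, the largest residual norm that GMRES [15] can produce in a given step is the value of a polynomial min-max problem on the eigenvalues [9, 11]. Liesen and Tichý [13] evaluated it in step $n-1$ in terms of Lagrange polynomials, and used their formula to estimate it in the earlier steps. The formula shows that even a perfectly conditioned normal system can resist GMRES until the last step.

GMRES is optimal within its Krylov subspace, so it is tempting to read the min-max value as a measure of the difficulty of the system itself. This paper examines that reading. Given the spectrum of a normal matrix $A$, can a method that only multiplies vectors by $A$ be much faster than GMRES?

Earlier results suggest that it cannot. For deterministic methods, Krylov information is optimal up to a factor of about two [4, 14]. Lower bounds for randomized methods were obtained in [1, 3, 7, 16]. In particular, Dereziński, Epperly and Meyer [7, Theorem 1.2] proved that a randomized method without access to the transpose needs all $n$ products to solve orthogonal systems accurately. Chen, Epperly, Mahoney, Meyer and Urschel [2] showed that GMRES has the optimal order of complexity on classes of normal matrices specified by the condition number and an angular restriction on the eigenvalues. These randomized bounds concern the hardest members of a class. They do not determine what is possible for a typical set of $n$ distinct eigenvalues.

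We show that for almost every such set, order $n^{2/3}$ products with $A$ suffice to solve the system exactly, and that this order cannot be improved. The table gives the number of products needed for an exact solution when the spectrum is generic in the sense of Definition 2.2.

| Algorithms | Necessary | Sufficient |
|---|---|---|
| deterministic, products with $A$ | $n/2-1$ | $n$ |
| randomized, products with $A$ | $(1/2-o(1))\,n^{2/3}$ | $3\lceil n^{1/3}\rceil^2$ |
| either kind, products with $A$ and $A^H$ | $\sqrt n/4-2$ | $3\lceil\sqrt n\,\rceil-2$ |

The middle row is our main result. The first row follows from the classical argument, and the last is included for comparison. We are not aware of an earlier transpose-free method that solves almost all normal systems with $o(n)$ products.

The algorithm draws on two known ideas. The first is to use polynomials in $\lambda$ and $\bar\lambda$, as Elsner and Ikramov [8] and Huhtanen [10] did for normal matrices, and to recover a finitely supported planar measure from its moments, as in Curto and Fialkow [6]. The second is that one prescribed vector of a block Krylov subspace can be formed by Horner's rule without generating the subspace, as in the block Wiedemann method [5, 12]. What connects them here is that one long Krylov sequence lets us identify any other vector from a much shorter sequence. The lower bound starts by exposing a random unitary matrix gradually, a device also used in [3, 7]. It then follows the lengths of the Krylov sequences that an arbitrary algorithm implicitly builds.

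Section 2 describes the model and the generic spectra. Section 3 contains the algorithm, Section 4 the lower bound, and Section 5 a discussion of their scope. All computations are exact, and only matrix-vector products are counted.

## 2 Basic concepts

Let $L=\{\lambda_1,\dots,\lambda_n\}$ be a set of *$n$ distinct nonzero complex numbers*, let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$, and write
$$\mathcal N(L)\equiv\{Q\Lambda Q^H : Q\in\mathbb C^{n\times n},\ Q^HQ=I\}.$$
We consider systems $Ax=b$ with $A\in\mathcal N(L)$. Let $\pi_i$ be the set of polynomials of degree at most $i$ with value one at the origin. By [9, 11], the worst-case GMRES residual norm in step $i$ is
$$M_i^L\equiv\min_{f\in\pi_i}\max_{\lambda\in L}|f(\lambda)|=\max_{\|r_0\|=1}\min_{f\in\pi_i}\|f(A)r_0\|. \tag{2.1}$$
It is positive for $i<n$. By [13, Theorem 3.1],
$$M_{n-1}^L=\Big(\sum_{j=1}^n|l_j(0)|\Big)^{-1},\qquad l_j(0)=\prod_{i\ne j}\frac{\lambda_i}{\lambda_i-\lambda_j}. \tag{2.2}$$

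**DEFINITION 2.1.** *An algorithm with $k$ products receives $b$, chooses query vectors $v_1,\dots,v_k$ one after another, is told $Av_t$ after choosing $v_t$, and returns a vector $x$. Each choice is a Borel function of the data seen so far. In a randomized algorithm it may also depend on random numbers independent of $A$.*

Products with $A^H$ are excluded except in Section 4.4. In all lower bounds the algorithm may depend on $L$.

### 2.1 Deterministic algorithms

Without randomization, (2.1) does describe the difficulty of the system. We recall the argument of [4, 14] in the form needed here.

**PROPOSITION 2.1.** *Let $2k+2<n$ and $\|b\|=1$. For every deterministic algorithm with $k$ products there is an $A\in\mathcal N(L)$ for which $\|b-Ax\|\ge M^L_{2k+2}$.*

**PROOF.** Let $r_0$ attain the maximum in (2.1) for the matrix $\Lambda$ and $i=2k+2$. Put $\mathcal K_j=\operatorname{span}\{r_0,\dots,\Lambda^{j-1}r_0\}$. Since $M^L_{2k+2}>0$, we have $\dim\mathcal K_j=j$ for $j\le 2k+3$.

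We construct an isometry $U:\mathcal K_j\to\mathbb C^n$, starting with $j=1$ and $Ur_0=b$. If a query $v$ is outside $U\mathcal K_j$, increase $j$ by one and extend $U$ so that its range contains $v$. In either case, then increase $j$ by one, extend $U$ arbitrarily, and answer $U\Lambda U^{-1}v$.

After $k$ queries $j\le2k+1$, and at most one more extension puts $x$ in the range of $U$. Extend $U$ to a unitary matrix. Then $A=U\Lambda U^H$ is consistent with all answers, and $b-Ax=Uf(\Lambda)r_0$ for some $f\in\pi_{2k+2}$. $\square$

### 2.2 Generic spectra

For positive integers $p,q$ let
$$\Pi_{p,q}\equiv\operatorname{span}\{\lambda^i\bar\lambda^j:\ 0\le i<p,\ 0\le j<q\}.$$

**DEFINITION 2.2.** *The set $L$ is $(p,q)$-interpolating if every function on $L$ is the restriction of an element of $\Pi_{p,q}$. It is generic if it is $(p,q)$-interpolating whenever $pq\ge n$.*

**LEMMA 2.2.** *Let $\zeta\ne0$ and $|\zeta|\ne1$, and suppose that $\zeta/\bar\zeta$ is not a root of unity. Then $L_\zeta=\{1,\zeta,\dots,\zeta^{n-1}\}$ is generic. Moreover, the tuples $(\lambda_1,\dots,\lambda_n)$ that form a generic set are the complement of a proper real algebraic subset of $\mathbb C^n$. In particular, they form an open set of full measure.*

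**PROOF.** The set $L$ is $(p,q)$-interpolating exactly when the $n\times pq$ matrix $[\lambda_l^i\bar\lambda_l^j]$ has rank $n$. For $L_\zeta$ its entries are $(\zeta^i\bar\zeta^j)^{l-1}$. The numbers $\zeta^i\bar\zeta^j$ are distinct, so this is a Vandermonde matrix, and it has rank $n$ if $pq\ge n$.

In general only the finitely many pairs with $p,q\le n$ need to be checked. For each pair, rank deficiency means that all minors of order $n$ vanish. This is a real algebraic condition, and $L_\zeta$ does not satisfy it. Tuples with a zero or repeated entry also form a proper algebraic set. $\square$

**Example 2.1.** For the $n$th roots of unity, $l_j(0)=1/n$ and hence $M^L_{n-1}=1$. The right-hand side of (2.2) is continuous in the eigenvalues. Given $\delta>0$, choose $\zeta$ as in Lemma 2.2 and sufficiently close to $e^{2\pi\mathbf i/n}$. Then $L_\zeta$ is generic, the matrices in $\mathcal N(L_\zeta)$ have condition number below $1+\delta$, and
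$$M^{L_\zeta}_{n-1}>1-\delta .$$
The same holds for all nearby spectra. On these spectra worst-case GMRES makes almost no progress for $n-1$ steps. By Proposition 2.1, no deterministic algorithm with fewer than $n/2-1$ products can guarantee a relative residual norm below $1-\delta$.

## 3 A randomized algorithm

Normality implies
$$\big(A^i(A^H)^ju\big)^H\big(A^{i'}(A^H)^{j'}u\big)=(A^{i+j'}u)^H(A^{i'+j}u). \tag{3.1}$$
Thus an ordinary Krylov sequence supplies the inner products of many vectors that have never been formed. We use some of these vectors as a basis of $\mathbb C^n$ and solve the system in that basis. The remaining task is to turn the coordinates of the solution into an actual vector without using $A^H$.

**THEOREM 3.1.** *Let $m,p,q,s$ be positive integers. There is a randomized algorithm, depending only on these numbers and $n$, with*
$$\max\{2m-1,\,q-1\}+(s+1)(p-1)+\lceil n/s\rceil-1 \tag{3.2}$$
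*products and the following property. If $L$ is both $(m,m)$-interpolating and $(p,q)$-interpolating, then for every $A\in\mathcal N(L)$ and every $b$ it returns $A^{-1}b$ with probability one.*

**PROOF.** Put $d=\lceil n/s\rceil$ and draw independent standard Gaussian vectors $u,g_1,\dots,g_s$. With probability one, all coordinates $u_l$ of $u$ in an orthonormal eigenvector basis of $A$ are nonzero. With probability one also
$$\operatorname{span}\{A^ag_i:\ 0\le a<d,\ 1\le i\le s\}=\mathbb C^n. \tag{3.3}$$
Indeed, split the eigenvectors into $s$ groups of size at most $d$ and take for $g_i$ the sum of the $i$th group. For this choice (3.3) holds, because the eigenvalues are distinct. Hence some minor expressing (3.3) is a nonzero polynomial in the entries of the $g_i$. We assume both properties from now on.

*Step 1: a matrix similar to $A$.* Compute $A^ju$ for $j\le\max\{2m-1,q-1\}$. The vectors
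$$A^i(A^H)^ju,\qquad 0\le i,j<m,$$
have eigenvector coordinates $\lambda_l^i\bar\lambda_l^ju_l$. They span $\mathbb C^n$, since $L$ is $(m,m)$-interpolating. Their Gram matrix is known from (3.1), so we can select $n$ linearly independent ones, beginning with $u$.

Let $V$ be the matrix with these columns. We do not form $V$. However, (3.1) gives both $B\equiv V^HV$ and $V^HAV$, using powers of $A$ up to $2m-1$. We therefore know
$$T\equiv V^{-1}AV=B^{-1}V^HAV .$$
Note that $u=Ve_1$.

*Step 2: the coordinates of $b,g_1,\dots,g_s$.* For each of these $s+1$ vectors $g$, compute $Ag,\dots,A^{p-1}g$. The vector $\gamma=V^{-1}g$ satisfies
$$(T^je_1)^HB\,T^i\gamma=(A^ju)^H(A^ig),\qquad 0\le i<p,\quad 0\le j<q. \tag{3.4}$$
The coefficients and the right-hand sides of this linear system are known.

Its solution is unique. To see this, let $\gamma'$ solve the homogeneous system, and let $h_l$ be the eigenvector coordinates of $V\gamma'$. Then $\sum_l\bar u_lh_lf(\lambda_l)=0$ for all $f\in\Pi_{p,q}$. Since $L$ is $(p,q)$-interpolating, all $\bar u_lh_l$ vanish, and so $\gamma'=0$. Hence (3.4) yields $\beta=V^{-1}b$ and $\gamma_i=V^{-1}g_i$.

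*Step 3: forming the solution.* By (3.3) we can find numbers $c_{ia}$ with
$$\sum_{a=0}^{d-1}\sum_{i=1}^sc_{ia}T^a\gamma_i=T^{-1}\beta. \tag{3.5}$$
Put $w_a=\sum_ic_{ia}g_i$. Multiplying (3.5) by $V$ gives
$$A^{-1}b=w_0+A\big(w_1+A(w_2+\dots+Aw_{d-1})\big),$$
which takes $d-1$ products. The costs of the three steps add up to (3.2). $\square$

**COROLLARY 3.2.** *There is a randomized algorithm, depending only on $n$, with at most $3\lceil n^{1/3}\rceil^2$ products, which returns $A^{-1}b$ with probability one for every generic $L$, every $A\in\mathcal N(L)$ and every $b$.*

**PROOF.** Let $r=\lceil n^{1/3}\rceil$. If $r\le3$, then $n\le3r^2$ and we can read all columns of $A$. If $r\ge4$, take $m=\lceil\sqrt n\,\rceil$, $p=s=r$ and $q=r^2$. Then $m^2\ge n$, $pq\ge n$ and $2m\le2\lceil r^{3/2}\rceil\le r^2$. Hence (3.2) is at most $3(r^2-1)$. $\square$

For $n=10^6$, the systems of Example 2.1 are thus solved with at most $30{,}000$ products, while worst-case GMRES has barely moved after $999{,}999$ steps.

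**Remark 3.1.** Step 1 determines all eigenvalues from $2m-1$ products. In (3.5) we may put any known coordinate vector on the right-hand side. The cost (3.2) therefore also suffices to compute an eigenvector, or $f(A)b$ for any function $f$ on $L$. This includes $A^Hb$.

**Remark 3.2.** The upper bound extends to real normal matrices of even order with spectrum $\{\mu_1,\bar\mu_1,\dots,\mu_{n/2},\bar\mu_{n/2}\}$, for almost all choices of the $\mu_l$. It suffices to show that almost every such set is $(p,q)$-interpolating when $q>p$ and $pq\ge n$.

The relevant minors are polynomials in $\mu_l,\bar\mu_l$, so we may test them with independent variables $x_l,y_l$ instead. Let the pairs $\{x_l,y_l\}$ be the edges of a simple graph whose vertices are $q$ distinct numbers and whose degrees are at most $p$. The $n$ points $(x_l,y_l)$, $(y_l,x_l)$ lie on $q$ horizontal lines, with at most $p$ on each. Interpolation is therefore possible line by line.

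Theorem 3.1, with $m=\lceil\sqrt n\,\rceil+1$ and $p,q,s$ as above, now gives $(3+o(1))\,n^{2/3}$ products. A nonzero polynomial does not vanish at almost any real point, so real Gaussian vectors can be used. For real $b$ the whole computation is then real.

## 4 The lower bound

The exponent $2/3$ arose from balancing three costs, of sizes about $q$, $sn/q$ and $n/s$. We now show that no algorithm has a smaller exponent, whatever the spectrum.

**THEOREM 4.1.** *Let $L$ be any set of $n$ distinct nonzero numbers, let $b\ne0$, and let $A=Q\Lambda Q^H$ with $Q$ Haar distributed on the unitary group. Suppose that*
$$(k+2)\big(\sqrt{8k+8}+5\big)\le n. \tag{4.1}$$
*Then the output of any randomized algorithm with $k$ products is, with probability one, neither the solution of $Ax=b$ nor an eigenvector of $A$.*

Consequently, an algorithm that finds the exact solution with positive probability for every $A\in\mathcal N(L)$ needs at least $(1/2-o(1))\,n^{2/3}$ products.

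The proof has three parts. We first show that success requires a linear dependence among the vectors the algorithm has generated. We then arrange these vectors into Krylov sequences. Finally, we show that too little is known about a short sequence for it to take part in a dependence, and that the long sequences are too few to have one.

### 4.1 Simulation of the algorithm

Assume $\|b\|=1$. We treat the output $x$ as one more query, so there are $K=k+1$ queries. This subsection uses only $2K+1<n$.

Let $G=[g_0,\dots,g_K]\in\mathbb C^{n\times(K+1)}$ have independent standard complex Gaussian entries. For a vector of polynomials $P=(f_0,\dots,f_K)\in\mathbb C[z]^{K+1}$ define
$$P[G]\equiv\sum_{t=0}^Kf_t(\Lambda)g_t,\qquad\text{so that}\quad (zP)[G]=\Lambda P[G].$$
The unit vectors of $\mathbb C[z]^{K+1}$ are denoted by $E_0,\dots,E_K$.

We maintain a finite dimensional complex subspace $\mathcal W\subset\mathbb C[z]^{K+1}$, its image $W=\mathcal W[G]$, and an isometry $U:W\to\mathbb C^n$. Initially $\mathcal W=\operatorname{span}\{E_0\}$ and $Ug_0=\|g_0\|\,b$. The $t$th query $v$ is handled in two steps.

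**(a)** If $v\notin UW$, adjoin $E_t$ to $\mathcal W$. Extend $U$ by mapping the normalized component of $g_t$ orthogonal to the old $W$ to the normalized component of $v$ orthogonal to the old $UW$.

**(b)** Now $v=UP[G]$ with $P\in\mathcal W$. If $zP\in\mathcal W$, nothing changes. Otherwise adjoin $zP$ to $\mathcal W$, and distinguish two cases.

- If $\Lambda P[G]$ lies in the old $W$, stop and declare a *breakdown*.
- If not, extend $U$ by mapping the normalized component of $\Lambda P[G]$ orthogonal to the old $W$ to a uniformly random unit vector orthogonal to the old $UW$.

Unless there is a breakdown, the answer to the query is $U\Lambda P[G]$.

At all times $\dim\mathcal W\le2K+1$. The vector $g_t$ in (a) is independent of the past, so it lies outside $W$ almost surely. Until a breakdown, the map $P\mapsto P[G]$ is therefore injective on $\mathcal W$.

Given its restriction to a subspace $W$, a Haar unitary matrix $Q$ acts as a uniformly distributed isometry from $W^\perp$ onto $(QW)^\perp$. Step (a) samples one new value of $Q^H$ from this distribution, and step (b) samples one new value of $Q$. By induction, the simulation up to a breakdown has the distribution of the true run, with $U$ a restriction of $Q$.

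Suppose that no breakdown occurs. Then $x=UP[G]$, where both $P$ and $zP$ belong to the final space $\mathcal W$. For every $\lambda$,
$$b-Ax=U\big(\|g_0\|^{-1}E_0-zP\big)[G],\qquad Ax-\lambda x=U\big((z-\lambda)P\big)[G].$$
The first polynomial vector is nonzero, as one sees at $z=0$. The second is nonzero if $x\ne0$. By injectivity, $x$ is neither the solution nor an eigenvector. *It thus suffices to prove that a breakdown has probability zero.*

Fix the random numbers of the algorithm and those used to draw the unit vectors in (b). They are independent of $G$. Whenever $\mathcal W$ grows, we record the Gram matrix of the vectors $P[G]$, where $P$ runs through the elements adjoined so far, including $E_0$. Call the list of these matrices the *history*.

The extensions of $U$ use only Gram–Schmidt coefficients. By induction, the history therefore determines the vectors $UP[G]$ for $P\in\mathcal W$, the next query, and the next element to be adjoined. It also shows whether a breakdown has occurred. Each Gram matrix is thus the value at $G$ of a real polynomial map chosen on the basis of the earlier ones.

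We can now apply Proposition A.1 of the Appendix. Conditionally on the history up to any stage, $G$ has an absolutely continuous distribution on a real analytic manifold $X$ on which the history is constant. At every $G\in X$,
$$\mathcal W[\dot G]\perp\mathcal W[G]\quad\Longrightarrow\quad\dot G\ \text{ is tangent to } X . \tag{4.2}$$
Indeed, for $P,P'\in\mathcal W$ the derivative of $P[G]^HP'[G]$ in the direction $\dot G$ is $P[\dot G]^HP'[G]+P[G]^HP'[\dot G]$, and both terms vanish.

**LEMMA 4.2.** *Suppose that a breakdown occurs. Let $\mathcal W$ and $W$ be the spaces just before $zP$ is adjoined, and let $R$ be the unique element of $zP+\mathcal W$ with $R[G]=0$. Then $R\ne0$ and, except on an event of probability zero,*
$$R[\dot G]\in W\qquad\text{for all }\dot G\text{ with }\ \mathcal W[\dot G]\perp W. \tag{4.3}$$

**PROOF.** We have $R\neq0$ because $zP\notin\mathcal W$. Fix the number of the query and condition on the history just before $zP$ is adjoined. This fixes $\mathcal W$ and $P$. The Gram matrix of $\mathcal W$ is constant and positive definite on $X$.

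A breakdown occurs exactly where the Gram determinant of the enlarged space vanishes. This determinant is analytic on $X$. On each connected component it therefore vanishes either identically or only on a null set. Hence we may assume that $G$ lies in a component on which it vanishes identically.

On that component $R=zP-S(G)$, where $S(G)\in\mathcal W$ depends analytically on $G$ through the normal equations. Differentiating $R[G]=0$ in a tangent direction $\dot G$ gives $R[\dot G]=\dot S[G]\in W$. Now use (4.2). $\square$

### 4.2 Short and long chains

We keep a basis of $\mathcal W$ of the form
$$Z_i,\ zZ_i,\ \dots,\ z^{\ell_i-1}Z_i,\qquad i=1,2,\dots, \tag{4.4}$$
where the $Z_i$ form a basis of the $\mathbb C[z]$-module generated by the $E_t$ adjoined so far. This is an incremental version of Kronecker's decomposition of a matrix pencil. We call (4.4) the $i$th *chain*, $Z_i$ its generator and $\ell_i$ its length.

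Initially $E_0$ is a chain of length one, and step (a) adds $E_t$ as another such chain. In step (b), let $c_i$ be the coefficient of $z^{\ell_i-1}Z_i$ in $P$. Then $zP\notin\mathcal W$ exactly when some $c_i$ is nonzero. In that case choose a shortest chain $j$ among those with $c_j\ne0$, and make the replacement
$$Z_j\ \longleftarrow\ \sum_{i:\,c_i\ne0}c_i\,z^{\ell_i-\ell_j}Z_i. \tag{4.5}$$
This is an invertible change of the module basis. It replaces each member of chain $j$ by a nonzero multiple of itself plus a combination of members of chains that are at least as long. Hence (4.4) is still a basis of $\mathcal W$. After the replacement, $zP\in z^{\ell_j}Z_j+\mathcal W$, so adjoining $zP$ just increases $\ell_j$ by one.

For each chain define
$$H_i\equiv\{h\in\mathbb C^n:\ \Lambda^ah\perp W\ \text{ for }0\le a<\ell_i\},\qquad \dim H_i\ge n-\ell_i(2K+1). \tag{4.6}$$
For every $h\in H_i$ there is a $\dot G$ with
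$$Z_i[\dot G]=h,\qquad Z_l[\dot G]=0\ \ (l\ne i),\qquad\text{and hence}\qquad\mathcal W[\dot G]\perp W. \tag{4.7}$$
To construct it, write each adjoined $E_t$ as $\sum_lf_{tl}Z_l$, put $\dot g_t=f_{ti}(\Lambda)h$, and set the other columns to zero.

Let $D=1+\lceil\sqrt{K/2}\,\rceil$. Call a chain *long* if its length is at least $D$, and *short* otherwise. Each query lengthens at most one chain, so the number $r$ of long chains never exceeds $K/(D-1)\le\sqrt{2K}$. Since $2D\le\sqrt{2K}+4$, assumption (4.1) gives
$$(K+1)(r+1+2D)\le n. \tag{4.8}$$

Whenever a chain reaches length $D$, we record its generator at that moment. Denote the recorded generators, in order, by $Y_1,Y_2,\dots$. They are not changed by later replacements. After $t$ queries without a breakdown the following statements hold.

(i) The current generators of the long chains generate the same module as $Y_1,\dots,Y_r$.

(ii) Every element of the complex span of the long chains has the form $\sum_{a=1}^r f_aY_a$ with $\deg f_a\le t$.

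Both follow by induction. If chain $j$ is short, (4.5) does not change any long chain. If it is long, (4.5) involves only long chains and preserves their module and their span. Lengthening a long chain raises the degree in (ii) by at most one. A chain that has just become long contributes degrees at most $D-1\le t$.

**LEMMA 4.3.** *With probability one, the recorded generators satisfy no relation*
$$\sum_af_a(\Lambda)\,Y_a[G]=0$$
*with polynomials $f_a$ of degree at most $K$ that are not all zero.*

**PROOF.** It suffices to exclude, for each $r$, the relations whose last nonzero polynomial is $f_r$. Condition on the history up to the moment when $Y_r$ is recorded, and suppose that $Y_r=Z_i$ at that moment. Condition further on the vectors $Y_1[G],\dots,Y_{r-1}[G]$. These are linear functions of $G$, so Proposition A.1 again gives a manifold $X'$ on which the conditional distribution is absolutely continuous.

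By (i), the elements $Y_1,\dots,Y_{r-1}$ are polynomial combinations of generators other than $Z_i$. The directions (4.7) therefore leave $Y_1[G],\dots,Y_{r-1}[G]$ unchanged, and they are tangent to $X'$. By (4.6), the map $G\mapsto Y_r[G]$ has real rank at least
$$2\big(n-D(2K+1)\big) \tag{4.9}$$
at every point of $X'$.

Let $F$ be the span of the vectors $\Lambda^cY_a[G]$ with $a<r$ and $0\le c\le K$. This space is fixed by the conditioning, and $\dim F\le(r-1)(K+1)$. A relation of the kind considered puts $Y_r[G]$ in the semialgebraic set
$$\Sigma=\{y\in\mathbb C^n:\ f(\Lambda)y\in F\ \text{ for some }f\ne0\text{ with }\deg f\le K\}.$$
The eigenvalues are distinct, so $\dim\ker f(\Lambda)\le K$. For a fixed $f$, the admissible $y$ thus form a space of complex dimension at most $(r-1)(K+1)+K$. The polynomial $f$ has $K+1$ coefficients. Hence the real dimension of $\Sigma$ is less than $2(r+1)(K+1)$, and by (4.8) it is less than (4.9).

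The set $\Sigma$ is a finite union of submanifolds. Under a smooth map whose rank everywhere exceeds their dimensions, the preimage of each of them is locally contained in a hypersurface. So $Y_r[G]\in\Sigma$ has conditional probability zero. $\square$

### 4.3 Proof of Theorem 4.1

Discard the null events of Lemmas 4.2 and 4.3, and suppose that a breakdown occurs in query $t$. Use the chains after the replacement (4.5), but before chain $j$ is lengthened. The element $R\ne0$ of Lemma 4.2 can be written as
$$R=\sum_if_iZ_i,\qquad\deg f_j=\ell_j,\qquad\deg f_i<\ell_i\ \ (i\ne j).$$

Suppose that $f_i\ne0$. By (4.3) and (4.7), $f_i(\Lambda)h\in W$ for every $h\in H_i$. Since $\dim\ker f_i(\Lambda)\le\ell_i$, it follows from (4.6) that
$$n-\ell_i(2K+1)\le\dim H_i\le2K+1+\ell_i .$$
Thus $n<2(\ell_i+1)(K+1)$. For a short chain this would give $n<2D(K+1)$, contrary to (4.8).

Hence $R$ involves only long chains, and chain $j$ is one of them. Statement (ii), applied after $t-1$ queries, shows that $R$ is a nontrivial combination of the $Y_a$ with polynomial coefficients of degree at most $t\le K$. Since $R[G]=0$, this contradicts Lemma 4.3. A breakdown therefore has probability zero. $\square$

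### 4.4 Comparison with algorithms that use $A^H$

We now allow each query to be a product with either $A$ or $A^H$.

**THEOREM 4.4.** *Let $L$ be generic and $m=\lceil\sqrt n\,\rceil$. There is a deterministic algorithm, independent of $L$, which solves every system with $A\in\mathcal N(L)$ using $3m-2$ products with $A$ and $A^H$. If $k+2\le\sqrt n/4$, and $A$ and $b$ are as in Theorem 4.1, then every randomized algorithm with $k$ such products finds the exact solution with probability zero.*

**PROOF.** The function $1/\lambda$ agrees on $L$ with an element of $\Pi_{m,m}$. Hence the solution has the form $x=\sum_{i,j<m}\xi_{ij}(A^H)^jA^ib$. By (3.1), the vectors $b,\dots,A^{2m-1}b$ determine the normal equations for minimizing $\|b-Ax\|$ over the $\xi_{ij}$. Horner's rule in $A^H$ then forms $x$ with $m-1$ further products.

For the lower bound, replace $\mathbb C[z]$ in Section 4.1 by $\mathbb C[z,\bar z]$, where $\bar z$ acts as $\Lambda^H$. A query to $A^H$ uses $\bar zP$ in place of $zP$. The arguments of that subsection, including Lemma 4.2, remain valid.

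At a breakdown, $R$ has a nonzero entry $f$ of total degree at most $K<m$. Let $S$ be the set of zeros of $f$ in $L$. Restriction maps $\Pi_{m,m}$ onto the functions on $S$, and its kernel contains $f\,\Pi_{m-K,m-K}$. Thus
$$|S|\le m^2-(m-K)^2\le2mK,$$
and the linear map $\dot G\mapsto R[\dot G]$ has rank at least $n-2mK$.

The condition $\mathcal W[\dot G]\perp W$ consists of at most $(2K+1)^2$ complex linear equations. Therefore (4.3) implies
$$n-2mK\le(2K+1)^2+(2K+1).$$
Since $K+1\le\sqrt n/4$, the left-hand side exceeds $n/2$ and the right-hand side is below $n/4$. So a breakdown has probability zero. $\square$

## 5 Concluding discussion

*1. What the worst-case GMRES value measures.* Proposition 2.1 shows that the min-max value studied in [13] governs all deterministic transpose-free algorithms, up to a factor of about two in the number of products. Example 2.1 and Corollary 3.2 show that it does not govern randomized ones, for any fixed tolerance below one. The ratio between the worst-case number of GMRES steps and the number of products that suffice can be of order at least $n^{1/3}$. Randomness serves only to avoid an exceptional set of starting vectors. The adversary in Proposition 2.1 can steer every deterministic choice into that set.

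*2. Exact and approximate solutions.* The algorithm saves products, but it does not save dense arithmetic, since it solves auxiliary systems of order about $n$. These can be very ill conditioned. For instance, the interpolation property degenerates as the spectra of Example 2.1 approach the unit circle. We have not analyzed rounding errors. Theorem 4.1, in turn, is a statement about exact solutions. It does not determine the randomized complexity for a prescribed positive tolerance.

*3. Special spectra.* On a line or a circle the restrictions of $\Pi_{p,q}$ span a space of dimension only $p+q-1$. Theorem 3.1 therefore gives no gain for Hermitian or unitary matrices, in agreement with the lower bound for orthogonal matrices in [7]. The two most familiar classes of normal matrices are exceptional in this respect. For general nongeneric spectra, Theorems 3.1 and 4.1 give upper and lower bounds, and the exact order remains open.

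## Appendix

The following fact was used in Section 4. Manifolds are embedded, and their components may have different dimensions. Absolute continuity refers to the volume measure on each component.

**PROPOSITION A.1.** *Let $G$ be a random point of $\mathbb R^N$ with a density. Let $\phi_1,\dots,\phi_t$ be real polynomial maps, where the coefficients of $\phi_i$ are Borel functions of $\phi_1(G),\dots,\phi_{i-1}(G)$. For almost every sequence of observed values, the conditional distribution of $G$ is absolutely continuous on a real analytic manifold $X$ on which the $\phi_i$ take these values. The tangent space at each $G'\in X$ is $\bigcap_i\ker d\phi_i(G')$.*

**PROOF.** We use induction on $t$, starting with $X=\mathbb R^N$. Condition on the first $t-1$ values. This fixes $\phi=\phi_t$ and gives a manifold $X$ with an absolutely continuous probability measure $\mu$.

On each component of $X$, analyticity implies that the rank of $\phi|_X$ is maximal outside a closed null set. Remove these sets and call the remainder $X^\circ$. By the constant rank theorem, $X^\circ\cap\phi^{-1}(y)$ is an analytic manifold for every $y$. Its tangent spaces are those of $X$ intersected with $\ker d\phi$.

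Cover $X^\circ$ by countably many charts in which $\phi$ is a coordinate projection followed by an embedding. Write $\mu=\sum_\alpha\mu_\alpha$, with each $\mu_\alpha$ concentrated in one chart. Let $\nu$ and $\nu_\alpha$ be the images of these measures under $\phi$. By Fubini's theorem, for $\nu_\alpha$-almost every $y$ the conditional measure $\mu_\alpha^y$ is absolutely continuous on $X^\circ\cap\phi^{-1}(y)$. The conditional measure of $\mu$ is
$$\sum_\alpha\frac{d\nu_\alpha}{d\nu}(y)\,\mu_\alpha^y,$$
and it has the same property for $\nu$-almost every $y$. $\square$

The proposition also covers a bounded number of observations that depends on the observed values, since the remaining maps can be taken to be zero.
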